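\documentclass[reqno,12pt]{amsart}
\usepackage{times}
\usepackage{natbib}
\usepackage{amsfonts,amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\def\E{\mathcal E}

\begin{document}
\sloppy

\title[Estimating the baseline value]{Minimax rates for the baseline value over an arbitrary baseline region in dose-response and regression settings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how accurately the baseline value of a bounded regression function can be estimated when the function attains it, as its minimum, on an unknown and arbitrary region whose probability has a known positive lower bound. The function exceeds its baseline by an amount in $(0,t]$ with probability $O(t^\alpha)$, for a known $\alpha\ge0$. The errors need only be independent and centered, with bounded variance. With $m$ replicates at each of $n$ random doses, and $m,n\to\infty$, the minimax rate is $(mn)^{-1/2}+(mK^3)^{-(1+\alpha)/2}$, where $K=\min\{m,\log(e+nm^{-\alpha})\}$. In the one-dimensional threshold model this is also the best rate for estimators that use the responses but not the doses. The $p$-value estimator of Mallik, Sen, Banerjee and Michailidis is of this kind, and an example with normal errors of known variance shows that it misses the rate when $\alpha>0$ and $nm^{-\alpha}\to\infty$. For fixed $m$, a $q$-dimensional design density bounded away from zero and infinity, and known H\"older smoothness $\beta$ with $\alpha\beta\le1$, the minimax rate is $n^{-1/2}+\{(\log n/n)^{\beta/(2\beta+q)}(\log n)^{-2}\}^{1+\alpha}$.
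\end{abstract}

\maketitle

\section{Introduction}

Many experiments measure a response against a background level that is itself unknown. A cell culture has some level of activity at doses that do not affect it, a pollutant has an ambient concentration away from its sources, and an image has a background intensity between the objects in it. One usually wants to find where the response departs from the background. For this the background has to be estimated, from data that do not reveal which observations belong to it.

Formally, let $Y=\mu(X)+\epsilon$, where $\mu$ equals its minimum $\tau_0$ on a region $S_0$ of positive probability, and suppose that $m$ responses are recorded at each of $n$ covariate values. \citet{MSBM11} studied the threshold model $S_0=[0,d^0]$ and estimated $d^0$ by fitting a stump to the $p$-values for the hypotheses $\mu(X_i)=\tau_0$. These $p$-values require an estimate of the baseline value $\tau_0$. If an interval inside $S_0$ is available, averaging over it gives the rate $(mn)^{-1/2}$. For use without such information, they proposed in their Section 2.4 the value of $\tau$ that brings the $p$-values closest to $1/2$. In the dose-response setting this estimator never looks at the doses, so it makes sense for a region of any shape in any dimension. Their Theorem 3 shows that its error is $o_p(m^{-1/2})$, under homoscedasticity, a local limit condition and a condition that excludes other flat stretches. They left its rate in the standard regression setting unresolved. Later work obtained rates for the threshold \citep{MBS13} and for convex regions in the plane \citep{MBW13}. We ask what any method can achieve for $\tau_0$ without relying on the shape of $S_0$.

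The closest earlier result is that of \citet{CDRV21}. They observe $n$ independent normal variables of unit variance, some with mean $\tau_0$ and the others with larger means. When the former make up a fixed fraction, they show that the minimax rate for $\tau_0$ is $(\log n)^{-3/2}$, and they find the rate for every other fraction as well. Two-sided versions of this problem are treated by \citet{CJ10} and \citet{KG24}. These results rely on a normal null distribution and do not involve covariates. For a smooth signal, \citet{LNS99} and \citet{HJM20} studied a different nonsmooth functional, the $L_1$ norm. Their upper and lower bounds over H\"older classes differ by a power of the logarithm.

This paper gives matching upper and lower bounds in both sampling settings, for bounded $\mu$ and errors of unknown, possibly heteroscedastic, distribution with bounded variance. We assume that $P(X\in S_0)$ has a known positive lower bound and that $P\{0<\mu(X)-\tau_0\le t\}=O(t^\alpha)$ for a known $\alpha\ge0$. In the dose-response setting the rate has three regimes. It is $(mn)^{-1/2}$ as long as $n=O(m^\alpha)$. Beyond that point, more doses improve it only logarithmically. Once $\log n$ is of order $m$, they no longer improve it, and the rate stays at $m^{-2(1+\alpha)}$. The same limits hold within the threshold model for every estimator that ignores the doses. In the standard regression setting, with $q$ covariates, a design density bounded above and below and known H\"older smoothness $\beta\le1/\alpha$, root-$n$ estimation is possible exactly when $2\alpha\beta\ge q$. Otherwise we find the rate including its logarithmic factor. We also find the rate for $P(X\in S_0)$ when $\alpha>0$, provided in the regression setting that $2\alpha\beta<q$.

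Several of our tools are borrowed. Lower bounds from priors with matching moments go back to \citet{LNS99} and \citet{CL11}. The use of Chebyshev polynomials near the end of an interval follows \citet{WY19} and \citet{CDRV21}. From the latter we also take the idea of applying a polynomial to an exponential-like transform of the mean and locating a crossing point. A competition between $m$ and $\log n$ is known in the estimation of binomial mixing distributions \citep{TKV17,VKVK19}. Three further ingredients are needed here: a ratio correction that exploits $\alpha$, moment estimates that require no knowledge of the error law, and a multiresolution version of those estimates that loses no logarithm over H\"older classes.

\section{Formulation and Methodology}

\subsection{Problem Formulation}
We observe $X_i$ and
\begin{equation}\label{model}
Y_{ij}=\mu(X_i)+\epsilon_{ij}\quad(i=1,\dots,n;\ j=1,\dots,m).
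\end{equation}
The $X_i$ are independent with density $f$ on $[0,1]^q$. Given the covariates, the errors are independent, and the law of $\epsilon_{ij}$ depends only on $X_i$. This law has mean zero and variance at most $\sigma^2$, and is otherwise arbitrary. The function $\mu$ is measurable, satisfies $|\mu|\le1$ and has minimum $\tau_0$. Write
\[
g=\mu-\tau_0,\qquad S_0=\{x:g(x)=0\},\qquad \pi_0=P(X\in S_0).
\]
Fix $\sigma>0$, $\kappa\in(0,1)$, $A\ge1$ and $\alpha\ge0$, and let $\mathcal P_\alpha$ be the class of all such models in which
\begin{equation}\label{margin}
\pi_0\ge\kappa,\qquad P\{0<g(X)\le t\}\le At^\alpha\quad(t>0).
\end{equation}
The second requirement is a margin condition in the sense of \citet{MT99}. It is no restriction when $\alpha=0$.

The threshold model $\mathcal T_\alpha$ is the subclass in which $q=1$, $f$ is uniform, and $\mu$ is continuous, constant on $[0,d^0]$ and strictly increasing on $[d^0,1]$ for some $d^0<1$. Here $\pi_0=d^0$. For $\alpha=1/p$ the margin condition reads $g(x)\ge\{(x-d^0)/A\}^p$ for $x>d^0$, which corresponds to a cusp of order $p$.

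We call a sequence $\varrho$ the \emph{minimax rate} for a parameter over a class if two things hold. First, some estimator has error $O_p(\varrho)$ uniformly over the class. Second, for some $c>0$ and all large samples, every estimator has error at least $c\varrho$ with probability at least $1/4$ under some model in the class. Estimators may depend on the constants that define the class.

\subsection{Estimators of $\tau_0$ and $\pi_0$}\label{sec:est}
Put $\rho=2-\mu$ and $\rho_*=2-\tau_0$, so that $1\le\rho\le\rho_*\le3$. The law of $\rho(X)$ has an atom of size $\pi_0$ at its right endpoint $\rho_*$. We recover this atom from the moments $M_D=E\{\rho(X)^D\}$.

Let $r=\lfloor\alpha\rfloor+2$, let $k$ and $\ell$ be positive integers, and put $\delta_*=1/(\ell k^2)$. The Fej\'er kernel defines a polynomial $R$ of degree $k-1$ through $R(\cos^2\theta)=\{\sin(k\theta)/(k\sin\theta)\}^2$. Set
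\[
W_0(y)=yR(y)^r,\qquad W_1(y)=k^2(1-y)W_0(y),
\]
and write $W_v(y)=\sum_{i=1}^{rk}c_{vi}y^i$ for $v=0,1$. For $u\ge1$ define
\[
H_v(u)=E\,W_v[\{\rho(X)/u\}^\ell]=\sum_{i=1}^{rk}c_{vi}u^{-i\ell}M_{i\ell}.
\]
For $u\ge\rho_*$, $H_0(u)$ is roughly the probability that $\rho(X)$ lies within $\delta_*$ of $u$. Given estimates $\hat M_D$, let $\hat H_v$ be the corresponding plug-in functions and let
\[
\hat u=\sup\{u\ge1:\hat H_0(u)\ge\kappa/2\}.
\]
When $\alpha=0$ we take $\hat\tau=2-\hat u$. When $\alpha>0$ we take
\begin{equation}\label{est}
\hat y=1-\frac{\hat H_1(\hat u)}{k^2\hat H_0(\hat u)},\qquad
\hat\tau=2-\hat u\,\hat y^{1/\ell},\qquad
\hat\pi=\frac{\hat H_0(\hat u)}{W_0(\hat y)}.
\end{equation}
An estimate is set to zero if it is undefined. If the atom were the only contribution to $\hat H_0$ and $\hat H_1$, then \eqref{est} would return $\tau_0$ and $\pi_0$ exactly. The two settings differ only in the choice of $k$, $\ell$ and $\hat M_D$.

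\subsection{Dose-Response Setting}
For $0\le D\le m$, let $U_D(\xi_1,\dots,\xi_m)$ be the average of $\prod_{j\in I}\xi_j$ over all subsets $I$ of $\{1,\dots,m\}$ of size $D$. Whatever the error law,
\[
\hat M_D=n^{-1}\sum_{i=1}^nU_D(2-Y_{i1},\dots,2-Y_{im})
\]
is unbiased for $M_D$. Define
\begin{equation}\label{K}
K=\min\{m,\log(e+nm^{-\alpha})\},\qquad \delta_{m,n}=(mK^3)^{-1/2}.
\end{equation}
We use $k=\lceil c_1K\rceil$ and $\ell=\lceil(m/k)^{1/2}\rceil$, where $c_1>0$ is a small constant.

\begin{theorem}\label{thm1}
Let $m,n\to\infty$, at any relative speed.
\begin{enumerate}
\item[(i)] For $\alpha\ge0$, the minimax rate for $\tau_0$ over $\mathcal P_\alpha$ is $(mn)^{-1/2}+\delta_{m,n}^{1+\alpha}$.
\item[(ii)] For $\alpha>0$, the minimax rate for $\pi_0$ over $\mathcal P_\alpha$ is $n^{-1/2}+\delta_{m,n}^{\alpha}$.
\item[(iii)] These rates are attained by $\hat\tau$ and $\hat\pi$, which depend only on the responses. Among estimators that depend only on the responses, they are also the minimax rates over $\mathcal T_\alpha$ for $\tau_0$ and, when $\alpha>0$, for $d^0$.
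\end{enumerate}
When $K<m$, the lower bounds hold even if the errors are known to be $N(0,\sigma^2)$.
\end{theorem}

\begin{remark}
Take $\alpha=0$. Given the bounds $|\mu|\le1$ and $\pi_0\ge\kappa$, the error $o_p(m^{-1/2})$ of \citet[Theorem 3]{MSBM11} can be improved to
\[
O_p\bigl[m^{-1/2}\{\min(m,\log n)\}^{-3/2}\bigr].
\]
This holds uniformly and without the three conditions of that theorem mentioned in the introduction. No estimator based on the responses alone has a better uniform rate, even for continuous nondecreasing curves.
\end{remark}

\begin{remark}
For $\alpha=0$ and normal errors of known variance, the result of \citet{CDRV21} gives the rate $m^{-1/2}(\log n)^{-3/2}$. Hence, for $\alpha=0$, ignorance of the error law costs nothing in rate if and only if $\log n=O(m)$. The barrier at $K=m$ is produced by two-valued responses, as in a quantal assay.
\end{remark}

\subsection{Standard Regression Setting}\label{sec:reg}
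Now let $m$ be fixed. For $\beta>0$ and $L\ge1$, put $\beta_0=\lceil\beta\rceil-1$. Let $\mathcal P_{\alpha,\beta}$ be the subclass of $\mathcal P_\alpha$ in which $1/L\le f\le L$, the partial derivatives of $\mu$ of order at most $\beta_0$ are bounded by $L$, and those of order $\beta_0$ are H\"older continuous with exponent $\beta-\beta_0$ and constant $L$. The estimator uses one response at each covariate value and builds artificial replicates from neighboring observations.

Take $k=\lceil c_1\log n\rceil$ if $2\alpha\beta<q$, with $c_1$ small, and $k=1$ otherwise. Put
\[
1/h=\lceil(n/k)^{1/(2\beta+q)}\rceil,\qquad \ell=\lceil h^{-\beta}\rceil,\qquad
J=\lceil\beta^{-1}(2\alpha+3)\log_2k\rceil .
\]
For $j=0,\dots,J$, partition $[0,1]^q$ into cubes of side $2^{-j}h$, called cubes of level $j$.

Fix a set of points in the open unit cube on which interpolation by polynomials of degree at most $\beta_0$ is uniquely solvable. Surround the points by disjoint boxes. Make the boxes so small that interpolation remains uniquely solvable, with uniformly bounded Lagrange polynomials, for every choice of one point from each box. Each cube $Q$ carries a scaled copy of these boxes. A \emph{replicate} for $Q$ is the polynomial that interpolates $2-Y$ at one observation from each box. Let $\rho_j(x)$ be the expected value at $x$ of a replicate for the level $j$ cube containing $x$, and put $\Delta_0=\rho_0$ and $\Delta_j=\rho_j-\rho_{j-1}$ for $1\le j\le J$.

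Set aside $\lfloor n/2\rfloor$ covariates as evaluation points. From the remaining data give each level $j$ two subsamples of size $\lfloor2^{-j-3}n\rfloor$, all subsamples being disjoint. From each subsample form
\[
m_j=\lfloor c\,2^{-j(q+1)}nh^q\rfloor
\]
replicates in every cube of level $j$, using no observation twice. For a small constant $c$ this is possible with probability tending to one. The first subsample of level $0$ gives $m_0$ variables with mean $\Delta_0(x)$. For $j\ge1$, we subtract replicates of the second subsample of level $j-1$ from those of the first subsample of level $j$, which gives $m_j$ variables with mean $\Delta_j(x)$. Let $U_{j,l}(x)$ be the statistic $U_l$ computed from the $m_j$ variables with mean $\Delta_j(x)$. We define $\hat M_D$ as the average, over the evaluation points, of
\begin{equation}\label{VD}
V_D(x)=\sum\frac{D!}{l_0!\cdots l_J!}\prod_{j=0}^JU_{j,l_j}(x).
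\end{equation}
The sum is over nonnegative integers with $l_0+\dots+l_J=D$ and
\[
l_j\le k_j=\lceil C_1(2^{-j\beta/2}k+J)\rceil\quad(j=1,\dots,J),
\]
where $C_1$ is a large constant. Without these limits, \eqref{VD} would correspond to the multinomial expansion of $\rho_J(x)^D$. The fine levels are needed to remove bias, but they are noisy, so they are allowed to enter only through low powers.

\begin{theorem}\label{thm2}
Let $m$ be fixed, $n\to\infty$ and $0\le\alpha\beta\le1$. Put
\[
\delta_n=\Bigl(\frac{\log n}{n}\Bigr)^{\beta/(2\beta+q)}\frac1{(\log n)^2}.
\]
The minimax rate for $\tau_0$ over $\mathcal P_{\alpha,\beta}$ is $n^{-1/2}+\delta_n^{1+\alpha}$. If also $0<2\alpha\beta<q$, the minimax rate for $\pi_0$ is $\delta_n^\alpha$. The rates are attained by $\hat\tau$ and $\hat\pi$. The lower bounds hold even if $f$ is known to be uniform and the errors are known to be $N(0,\sigma^2)$.
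\end{theorem}

\begin{remark}
The first factor of $\delta_n$ is the optimal rate for estimating $\mu$ in the supremum norm \citep{S82}. When $\alpha=0$, the knowledge that the minimum is attained with probability at least $\kappa$ thus improves on that rate by exactly two powers of $\log n$.
\end{remark}

\begin{remark}
The restriction $\alpha\beta\le1$ is used only for the lower bounds. It holds for a cusp of order $p$, where $\alpha=1/p$ and $\beta\le p$. The least favorable functions in Theorem \ref{thm2} have many small bumps, so its lower bounds do not apply when $S_0$ is known to be an interval or a convex set.
\end{remark}

\section{Comparison with the $p$-value Procedure}

\subsection{Dose-Response Setting}
Let $\bar Y_{i\cdot}$ be the mean response at $X_i$ and $\Phi$ the standard normal distribution function. When the variance is known, the estimator of \citet{MSBM11} is
\[
\tilde\tau=\arg\min_\tau\sum_{i=1}^n\bigl[\Phi\{m^{1/2}(\bar Y_{i\cdot}-\tau)/\sigma\}-1/2\bigr]^2 .
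\]
They observed that it is biased upward. The following example gives the order of the bias.

\begin{prop}\label{prop1}
Let $X$ be uniform on $[0,1]$, let the errors be $N(0,\sigma^2)$, and let $\mu(x)=(x-d^0)_+^p$ with $p>0$ and $0<d^0<1$. There is a constant $B>0$ such that, as $m,n\to\infty$,
\[
\tilde\tau-\tau_0=\{B+o_p(1)\}\,m^{-(1+1/p)/2}+O_p\{(mn)^{-1/2}\}.
\]
\end{prop}

For $d^0\ge\kappa$ this model belongs to $\mathcal T_\alpha$ with $\alpha=1/p$. If $n=O(m^\alpha)$, then $\tilde\tau$ has the parametric rate in this model. If $nm^{-\alpha}\to\infty$, its error exceeds the minimax rate by the diverging factor $K^{3(1+\alpha)/2}$.

\subsection{Standard Regression Setting}
With bandwidth $h_n$, Theorem 2 of \citet{MSBM11} assumes an estimator of $\tau_0$ with error $o_p\{(nh_n)^{-1/2}\}$. The corresponding requirement in dimension $q$ is $o_p\{(nh_n^q)^{-1/2}\}$. By Theorem \ref{thm2}, it can be met uniformly over $\mathcal P_{0,\beta}$ if and only if $nh_n^q\delta_n^2\to0$. So it can be met at the usual bandwidth $h_n=n^{-1/(2\beta+q)}$, owing to the logarithmic factor in $\delta_n$. It cannot be met at $h_n=n^{-a}$ for any $a<1/(2\beta+q)$.

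\section{Concluding Discussion}
Theorem \ref{thm1} has a consequence for design. With a budget of $N=mn$ responses, $m$ and $n$ both large, and no information on the shape of the baseline region, root-$N$ estimation of the baseline value is possible exactly when $m$ is at least of order $N^{1/(1+\alpha)}$.

Our estimators were built to show that the lower bounds are sharp. They use $\kappa$, $\alpha$ and, in the regression setting, $\beta$. We have not studied adaptation to these quantities or performance in small samples. The lower bounds are minimax statements, in which the least favorable function changes with the sample size. We also do not know whether the barrier at $K=m$ persists when the errors have a common unknown distribution, since the error law in our two-valued example depends on the dose.

\appendix
\section*{Appendix}
\subsection*{Proofs}
The letters $c$ and $C$ denote positive constants that depend only on the constants of the class, and on $m$ when $m$ is fixed. They may change from line to line. Constants that appear in exponents, as in $e^{Ck}$, do not depend on $c_1$. We begin with four auxiliary results. The first and third are classical.

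\begin{lemma}\label{lem:bern}
If a polynomial $P$ of degree at most $D$ satisfies $|P|\le1$ on an interval $I$ of length $|I|$, then $|P(z)|\le\exp[2D\{\operatorname{dist}(z,I)/|I|\}^{1/2}]$ for all complex $z$.
\end{lemma}

\begin{proof}
We may take $I=[-1,1]$. Write $z=\cos(a+it)$ with $a$ real and $t\ge0$. Bernstein's inequality for the growth of polynomials states that $|P(z)|\le e^{Dt}$. Moreover,
$2+t^2\le2\cosh t=|z-1|+|z+1|\le2+2\operatorname{dist}(z,I)$.
\end{proof}

On $[0,1]$ we have $0\le R(y)\le\min[1,\{k^2(1-y)\}^{-1}]$. Therefore
\begin{equation}\label{omega}
0\le W_v(y)\le\omega(y)\equiv y\min[1,\{k^2(1-y)\}^{1-r}]\quad(0\le y\le1).
\end{equation}
The function $\omega$ is nondecreasing. Considering $t\le1$ and $t>1$ separately gives
\begin{equation}\label{omega2}
\omega(e^{-t})\le C(1+k^2t)^{1-r}\quad(t\ge0).
\end{equation}
Since $\rho/\rho_*=1-g/\rho_*$ and $\rho_*\le3$,
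\begin{equation}\label{decay}
\{\rho(x)/u\}^\ell\le e^{-\ell g(x)/3}\quad(u\ge\rho_*).
\end{equation}
Define $\E=\max_v\sup_{u\ge\rho_*}|\hat H_v(u)-H_v(u)|$. Lemma \ref{lem:bern} and Cauchy's estimate on the unit circle give $|c_{vi}|\le e^{2rk}$. Hence
\begin{equation}\label{Ebound}
E(\E)\le\max_v\sup_{u\ge\rho_*}|E\hat H_v(u)-H_v(u)|
+e^{Ck}\max_{D\le rk\ell}\rho_*^{-D}\{\operatorname{var}(\hat M_D)\}^{1/2}.
\end{equation}

\begin{lemma}\label{lem:inv}
If $\alpha=0$ and $\E\le\kappa/8$, then $|\hat\tau-\tau_0|\le C\delta_*$. If $\alpha>0$ and $\eta=\E+\delta_*^\alpha$ is below a sufficiently small constant, then $|\hat\tau-\tau_0|\le C\delta_*\eta$ and $|\hat\pi-\pi_0|\le C\eta$.
\end{lemma}

\begin{proof}
In both cases $\E\le\kappa/8$. As $W_0\ge0$ on $[0,1]$ and $W_0(1)=1$, we have $\hat H_0(\rho_*)\ge\kappa-\E>\kappa/2$. The function $\hat H_0$ is continuous and vanishes at infinity, so $\rho_*<\hat u<\infty$ and $\hat H_0(\hat u)=\kappa/2$. Put $y=(\rho_*/\hat u)^\ell$. By \eqref{omega}, $3\kappa/8\le H_0(\hat u)\le\omega(y)$. Together with \eqref{omega2}, this gives
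\begin{equation}\label{y}
y\ge3\kappa/8,\qquad k^2(1-y)\le k^2\log(1/y)\le C.
\end{equation}
Thus $0\le\log(\hat u/\rho_*)\le C\delta_*$, which proves the first claim.

Let $\alpha>0$. By \eqref{omega}--\eqref{decay}, the contribution of $\{g(X)>0\}$ to $H_v(\hat u)$ is at most a constant multiple of
\[
E\bigl[1\{g(X)>0\}\{1+g(X)/\delta_*\}^{1-r}\bigr]
=(r-1)\int_0^\infty\frac{P\{0<g(X)\le\delta_*t\}}{(1+t)^r}\,dt\le C\delta_*^\alpha ,
\]
because $r-1>\alpha$. So $\hat H_v(\hat u)=\pi_0W_v(y)+O(\eta)$. By \eqref{y} and the definition of $W_1$,
\[
\hat H_1(\hat u)-k^2(1-y)\hat H_0(\hat u)=O(\eta),
\]
that is, $|\hat y-y|\le C\eta/k^2$. It follows that $|\hat\tau-\tau_0|=\rho_*|(\hat y/y)^{1/\ell}-1|\le C\delta_*\eta$.

By Lemma \ref{lem:bern} and Cauchy's estimate, $|W_0'|\le Ck^2$ within distance $k^{-2}$ of $[0,1]$. Therefore $\pi_0W_0(\hat y)=\pi_0W_0(y)+O(\eta)=\kappa/2+O(\eta)$. Since $\hat\pi=\kappa/\{2W_0(\hat y)\}$, the last claim follows.
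\end{proof}

\begin{lemma}\label{lem:U}
Let $\xi_1,\dots,\xi_m$ be independent, with common mean $a$ and variances at most $s^2$. For $D\le m$, $E(U_D)=a^D$ and $E(U_D^2)\le(a^2+Ds^2/m)^D$.
\end{lemma}

\begin{proof}
The decomposition of \citet{H48} here reads
\[
U_D=\sum_{l=0}^Da^{D-l}\binom Dl\binom ml^{-1}\sum_{|I|=l}\prod_{j\in I}(\xi_j-a).
\]
The products are orthogonal, so $E(U_D^2)\le\sum_la^{2(D-l)}\binom Dl^2\binom ml^{-1}s^{2l}$. Now use $\binom Dl/\binom ml\le(D/m)^l$ and the binomial theorem.
\end{proof}

The next lemma follows the duality argument used by \citet{CDRV21}. It moves the position and the size of the atom together, and leaves a gap next to the atom so that \eqref{margin} can be verified.

\begin{lemma}\label{lem:prior}
Let $k\ge1$ be an integer, $b>0$, $w=b/(2k^2)$ and $0<\gamma\le1/2$. Put $t_0=0$ and $t_1=\gamma w$. There are probability measures $G_0$ and $G_1$ with the same first $k$ moments, such that $G_v$ has mass $p_v$ at $t_v$ and its remaining mass on $[w,b]$, where $p_0\ge1/(1+51\gamma)$ and $p_1=(1+\gamma)p_0$. If $s^2\ge e^2b^2/k$, the $\chi^2$ divergence of $G_1*N(0,s^2)$ from $G_0*N(0,s^2)$ is at most $C\gamma^2e^{-k}$.
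\end{lemma}

\begin{proof}
Let $P$ be a real polynomial of degree at most $k$ with $|P|\le1$ on $[w,b]$. This interval has length at least $k^2w$, so Lemma \ref{lem:bern} gives $|P(z)|\le e^{2\sqrt2}$ for $|z|\le w$. By the Schwarz lemma, $|P(\gamma w)-P(0)|\le2e^{2\sqrt2}\gamma$. Hence $|(1+\gamma)P(\gamma w)-P(0)|\le51\gamma$.

By the Hahn--Banach and Riesz theorems, there is a signed measure $\nu=\nu^+-\nu^-$ on $[w,b]$, of total variation at most $51\gamma$, with
\[
\int P\,d\nu=(1+\gamma)P(\gamma w)-P(0)
\]
for all $P$ of degree at most $k$. Add a unit mass at $0$ to $\nu^+$, and a mass $1+\gamma$ at $\gamma w$ to $\nu^-$. The two resulting measures have equal moments of orders $0,\dots,k$. Dividing by their common total mass gives $G_0$ and $G_1$.

Let $\Gamma=G_1-G_0$, so that $|\int\theta^ld\Gamma|\le53\gamma b^l$ for $l\ge1$. The density of $G_0*N(0,s^2)$ is at least $p_0$ times that of $N(0,s^2)$. The divergence is therefore at most
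\[
\frac1{p_0}\iint e^{\theta\theta'/s^2}d\Gamma(\theta)\,d\Gamma(\theta')
=\frac1{p_0}\sum_{l>k}\frac{(\int\theta^ld\Gamma)^2}{s^{2l}\,l!}
\le C\gamma^2\sum_{l>k}\Bigl(\frac{k}{el}\Bigr)^l\le C\gamma^2e^{-k},
\]
where we used $l!\ge(l/e)^l$.
\end{proof}

All the lower bounds use the following standard \emph{testing argument}. Take two priors and two numbers at distance $\varrho$. Suppose that under each prior, with probability at least $9/10$, the model is in the class and the parameter is within $\varrho/4$ of the corresponding number. Suppose also that the two marginal laws of the data are within total variation distance $3/10$. The test that picks the number nearer to a given estimator has error probabilities summing to at least $7/10$. So, under some model in the class, the estimator errs by at least $\varrho/4$ with probability at least $7/20-1/10=1/4$.

\begin{proof}[Proof of Theorem \ref{thm1}]
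\emph{Upper bounds.} For small $c_1$ and large $m$ we have $k\le m/(4r^2)$. Then every $D\le rk\ell$ satisfies $D\le2r(mk)^{1/2}\le m$, so $\hat M_D$ is defined and unbiased. Lemma \ref{lem:U}, applied conditionally on $X_i$, gives
\[
\operatorname{var}(\hat M_D)\le n^{-1}(\rho_*^2+D\sigma^2/m)^D\le n^{-1}\rho_*^{2D}e^{4r^2\sigma^2k}.
\]
Put $\Lambda=nm^{-\alpha}$. By \eqref{Ebound}, if $c_1$ is small enough,
\[
E(\E)\le e^{Ck}n^{-1/2}\le Ce^{K/4}n^{-1/2}\le C(e+\Lambda)^{1/4}n^{-1/2}\to0.
\]
If $\Lambda\le1$, this bound is $O(n^{-1/2})$. If $\Lambda>1$, it is $O(\delta_{m,n}^\alpha)$, because $\delta_{m,n}^\alpha=n^{-1/2}\Lambda^{1/2}K^{-3\alpha/2}$ and $K\le\log(e+\Lambda)$. Finally, $\delta_*\asymp\delta_{m,n}\le m^{-1/2}$. Lemma \ref{lem:inv} and Markov's inequality give the upper bounds.

\emph{Three pairs of distributions.} Put $\sigma_1=\min(\sigma,1)$. We construct pairs $(G_0,G_1)$ on $[0,\sigma_1/e]$ with the following two properties.
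\begin{enumerate}
\item[(a)] The left endpoint $t_v$ of $G_v$ has mass $p_v>\kappa$. The remaining mass lies at distance at least $w'$ from $t_v$, for some $w'>0$ with $1-p_v<A(w')^\alpha$.
\item[(b)] Let $Q_v$ be the law of $m$ responses that are independent given their common mean $\theta\sim G_v$, under a specified error law. Then $Q_0^n$ and $Q_1^n$ are within total variation distance $1/4$.
\end{enumerate}

For the first pair apply Lemma \ref{lem:prior} with $k=\lceil K\rceil\le m$, $b=\sigma_1(k/m)^{1/2}/e$ and $\gamma=c_2w^\alpha$. Then $w\asymp\delta_{m,n}$ and $w\le m^{-1/2}$. For small $c_2$, (a) holds with $w'=w/2$, and
\[
t_1-t_0\asymp\delta_{m,n}^{1+\alpha},\qquad p_1-p_0\asymp\delta_{m,n}^\alpha .
\]
If $K<m$, use $N(0,\sigma^2)$ errors. The mean of the $m$ responses is sufficient, and the lemma applies with $s^2=\sigma^2/m$. The divergence $\chi^2$ of $Q_1$ from $Q_0$ satisfies
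\[
n\chi^2\le Cn\gamma^2e^{-K}\le Cc_2^2\Lambda/(e+\Lambda)\le Cc_2^2 .
\]
The divergence between the products is $(1+\chi^2)^n-1$, so (b) holds for small $c_2$. If $K=m$, let each response take the values $\pm\sigma_1$ with mean $\theta$. The probability of each outcome of the $m$ responses is a polynomial of degree $m=k$ in $\theta$. Hence $Q_0=Q_1$.

The second pair consists of point masses at $0$ and $c(mn)^{-1/2}$. In the third, $G_v$ has mass $p_v$ at $0$ and the rest at $\sigma_1/4$, where $p_0<1$ is fixed close to one and $p_1=p_0+cn^{-1/2}$. With normal errors and small $c$, both pairs satisfy (a) and (b). The first two pairs separate $t_0$ from $t_1$ by the two terms of the rate in (i). The first and third separate $p_0$ from $p_1$ by the two terms of the rate in (ii). It remains to realize any such pair within the classes. We do this for fixed $m$ and $n$.

\emph{Lower bounds over $\mathcal P_\alpha$.} Let $f$ be uniform. Cut $[0,1]^q$ into $N_0$ slabs of equal volume, and give $\mu$ independent constant values on them, drawn from $G_v$. Let $N_0\to\infty$. Then $\pi_0\to p_v$ in probability. By (a), with probability tending to one the model is in $\mathcal P_\alpha$ and $\tau_0=t_v$. The covariates fall in distinct slabs with probability at least $1-n^2/N_0$. So the law of the data converges in total variation to that of uniform covariates and independent responses with law $Q_v^n$. By (b), the testing argument applies for large $N_0$.

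\emph{Lower bounds over $\mathcal T_\alpha$.} For small $\eta>0$, modify $G_v$ in two steps. Convolve its mass outside $t_v$ with the uniform law on $[0,\eta]$. Then mix in, with weight $\eta$, the law of $t_v+\sigma_1V/2$, where $P(V\le t)=t^{\alpha+1}$ on $[0,1]$. The resulting law has support $[t_v,t_v+\sigma_1/2]\subset[0,\sigma_1)$, and its only atom is at $t_v$. Its quantile function $\mu_v$ is therefore continuous, equals $t_v$ up to $d^0=(1-\eta)p_v$, and is strictly increasing afterwards. The mass of $(t_v,t_v+t]$ is at most
\[
\{(1-p_v)(w')^{-\alpha}+\eta(2/\sigma_1)^\alpha\}\,t^\alpha .
\]
By (a), $\mu_v$ defines a model in $\mathcal T_\alpha$ for small $\eta$. As $\eta\to0$, the law of the responses under $\mu_v$ converges to $Q_v^n$ in total variation. The testing argument, applied to the responses alone, proves (iii).
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{thm2}]
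We have $nh^q\asymp k\ell^2$, and $2^J$ is at most a power of $\log n$. So every $m_j$ exceeds a fixed positive power of $n$. For large $n$, also $rk\ell\le m_0$ and $k_j\le m_j$. By Chernoff's inequality and a union bound, every box contains the required number of observations with probability tending to one, uniformly over the class.

For the analysis, fill any shortfall with independent draws from the law of $(X,Y)$ given that $X$ lies in the box. This changes the estimators only on an event of vanishing probability. It makes all replicates independent, and identically distributed within each cube.

The Lagrange polynomials are bounded, so replicates have variance at most $C$ at every point. Interpolation reproduces Taylor polynomials of degree $\beta_0$, and in particular constants. Each box of a cube $Q$ has probability at least $cP(X\in Q)$. For $x$ in a cube $Q$ of level $j$, these facts give
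\begin{equation}\label{approx}
|\rho_j(x)-\rho(x)|\le C(2^{-j}h)^\beta,\qquad
|\rho_j(x)-\rho_*|\le CE\{g(X)\mid X\in Q\}.
\end{equation}
Put $\Delta_{J+1}=\rho-\rho_J$. Choose $C_2$ so that $a_j=C_22^{-j\beta}/\ell$ bounds both $|\Delta_j|$ and $|\rho_{j-1}-\rho|$ for $1\le j\le J+1$.

\emph{Variance.} Let $D\le rk\ell$. We have $D/m_0\le C/\ell$, $k_j\le Ck$ and $m_j\ge c2^{-j(q+1)}k\ell^2$. Lemma \ref{lem:U} gives, for the indices occurring in \eqref{VD},
\[
\|U_{0,l}(x)\|_2\le\{\rho_*(1+C/\ell)\}^D\le\rho_*^De^{Ck},\qquad
\|U_{j,l}(x)\|_2\le s_j^{\,l}\quad(j\ge1),
\]
where $s_j=C2^{j(q+1)/2}/\ell$. Since $k_j\ge2^{-j\beta/2}k$, we have $Ds_j\le k_je^{Cj}$. The factors in each term of \eqref{VD} are independent, and $D!/l_0!\le D^{l_1+\dots+l_J}$. By Minkowski's inequality,
\[
\|V_D(x)\|_2\le\rho_*^De^{Ck}\prod_{j=1}^J\sum_{l=0}^{k_j}\frac{(k_je^{Cj})^l}{l!}
\le\rho_*^D\exp\Bigl(Ck+C\sum_{j=1}^Jjk_j\Bigr)\le\rho_*^De^{Ck}.
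\]
The last step uses $\sum_jjk_j\le C(k+J^3)\le Ck$. The variables $V_D(x)$ and $V_D(x')$ are independent unless $x$ and $x'$ lie in the same cube of level $0$. Two evaluation points do so with probability at most $Lh^q$. As $1/n\le Ch^q$, we obtain
\begin{equation}\label{var}
\operatorname{var}(\hat M_D)\le h^q\rho_*^{2D}e^{Ck}.
\end{equation}

\emph{Bias at a point.} Fix $x$, $v$ and $u\ge\rho_*$, and omit the argument $x$. Put $F(z)=W_v\{(z/u)^\ell\}$. If $z$ is complex and $|z-\rho|\le a\le C/\ell$, then $|(z/\rho)^\ell-1|\le C\ell a$. So $(z/u)^\ell$ is within $C\ell a$ of $[0,1]$, and by \eqref{decay} it has modulus at most $Ce^{-\ell g/3}$. The polynomial $W_v(y)/y$ is bounded by one on $[0,1]$. Lemma \ref{lem:bern} yields
\begin{equation}\label{complex}
|F(z)|\le Ce^{-\ell g/3}\exp\{Ck(\ell a)^{1/2}\}\quad(|z-\rho|\le a).
\end{equation}

Let $\Psi(z_1,\dots,z_{J+1})=F(\rho_0+z_1+\dots+z_{J+1})$. Let $\Pi_j$ be the operator that deletes the monomials of degree greater than $k_j$ in $z_j$, where $k_{J+1}=0$. Write $\Delta=(\Delta_1,\dots,\Delta_{J+1})$. By construction,
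\[
F(\rho)=\Psi(\Delta),\qquad
\sum_ic_{vi}u^{-i\ell}E\{V_{i\ell}(x)\}=(\Pi_1\cdots\Pi_{J+1}\Psi)(\Delta).
\]
The difference of these quantities is $\sum_{j=1}^{J+1}e_j$, where
\[
e_j=\{(\mathrm{Id}-\Pi_j)\Pi_{j+1}\cdots\Pi_{J+1}\Psi\}(\Delta).
\]
We claim that
\begin{equation}\label{ej}
|e_j|\le Ck^{-2\alpha-1}e^{-\ell g/3}|\Delta_j|/a_j\quad(1\le j\le J+1).
\end{equation}

Let $j\le J$. Fix $z_i=\Delta_i$ for $i<j$ and $z_{J+1}=0$, and let the other variables range over the polydisc $|z_i|\le2a_i$, $j\le i\le J$. The argument of $F$ then stays within $Ca_j$ of $\rho$. By \eqref{complex}, $|\Psi|\le Ce^{-\ell g/3}\exp(C2^{-j\beta/2}k)$ on this polydisc. Bound each Taylor coefficient by Cauchy's estimate and sum the geometric series. The powers of $z_j$ above $k_j$ contribute a factor of at most $2^{-k_j}|\Delta_j|/a_j$, and each later variable contributes a factor of at most $2$. Thus
\[
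|e_j|\le Ce^{-\ell g/3}\exp(C2^{-j\beta/2}k)\,2^{J-k_j}|\Delta_j|/a_j .
\]
The constants here do not depend on $C_1$. For large $C_1$,
\[
\exp(C2^{-j\beta/2}k)\,2^{J-k_j}\le2^{-\beta J}\le k^{-2\alpha-3},
\]
which gives \eqref{ej}.

For the last term, $e_{J+1}=F(\rho)-F(\rho_J)$ and $a_{J+1}\le C_2k^{-2\alpha-1}\delta_*$. Since $k(\ell\delta_*)^{1/2}=1$, \eqref{complex} and Cauchy's estimate on discs of radius $\delta_*$ give $|F'|\le Ce^{-\ell g/3}/\delta_*$ between $\rho_J$ and $\rho$. This proves \eqref{ej} for $j=J+1$.

\emph{Integrated bias.} We next show that
\begin{equation}\label{int}
E\{e^{-\ell g(X)/3}|\Delta_j(X)|/a_j\}\le C\ell^{-\alpha}\quad(1\le j\le J+1).
\end{equation}
The contribution of $\{g(X)>0\}$ is at most $E[e^{-\ell g(X)/3}1\{g(X)>0\}]$, which is at most $C\ell^{-\alpha}$ by \eqref{margin}.

Now let $Q$ be a cube of level $j-1$ that meets $S_0$ in positive measure. The gradient of a continuously differentiable function vanishes almost everywhere on its zero set. Applying this repeatedly, we find a point of $Q$ at which $g$ and all its derivatives of order at most $\beta_0$ vanish. By Taylor's theorem, $g\le Ca_j$ throughout $Q$. On $Q\cap S_0$ we have $\rho=\rho_*$, so \eqref{approx} gives $|\Delta_j|\le CE\{g(X)\mid X\in Q\}$ there. Therefore
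\[
E\{1(X\in Q\cap S_0)|\Delta_j(X)|/a_j\}\le CP\{X\in Q,\ 0<g(X)\le Ca_j\}.
\]
Summing over these cubes and using \eqref{margin} proves \eqref{int}.

\emph{Conclusion.} Since $k^{-2\alpha}\ell^{-\alpha}=\delta_*^\alpha$, combining \eqref{Ebound}, \eqref{var}, \eqref{ej} and \eqref{int} gives
\[
E(\E)\le C(J+1)k^{-1}\delta_*^\alpha+e^{Ck}h^{q/2}.
\]
Suppose that $2\alpha\beta<q$. Then $\delta_*\asymp\delta_n$, and $h^{q/2}/\delta_n^\alpha$ decays as a power of $n$. For small $c_1$ we get $\E=o_p(\delta_n^\alpha)$, and Lemma \ref{lem:inv} gives the stated rates. Suppose instead that $2\alpha\beta\ge q$. Then $\alpha>0$, $k=1$ and $\delta_*\asymp h^\beta$, so $\E+\delta_*^\alpha=O_p(h^{q/2})$. Lemma \ref{lem:inv} gives $\hat\tau-\tau_0=O_p(h^{\beta+q/2})=O_p(n^{-1/2})$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{thm2}]
Let $f$ be uniform and the errors $N(0,\sigma^2)$. Comparing two constant functions gives the term $n^{-1/2}$. For the other bounds apply Lemma \ref{lem:prior} with
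\[
k=\lceil\log n\rceil,\qquad h=(k/n)^{1/(2\beta+q)},\qquad b=c_3h^\beta,\qquad\gamma=c_2w^\alpha ,
\]
so that $w\asymp\delta_n$. Put $\varphi(z)=(1-|z|^2/q)_+^\beta$ for $z\in\mathbb R^q$, and define
\[
B_i(x)=\varphi(x/h-i)\Big/\sum_{i'\in\mathbb Z^q}\varphi(x/h-i')\quad(i\in\mathbb Z^q).
\]
The denominator is bounded away from zero and infinity. The $B_i$ sum to one, and the number $N(x)$ of them that are positive at $x$ lies between $1$ and $C$. At most $Ch^{-q}$ of them are not identically zero on the unit cube, and we keep only these. The prior with index $v$ sets $\mu=\sum_i\theta_iB_i$, with the $\theta_i$ drawn independently from $G_v$.

\emph{Membership in the class.} We have $0\le\mu\le b$. The function $\varphi$ is H\"older of order $\beta$, so the H\"older norm of $\mu$ is at most $Cbh^{-\beta}\le L$ for small $c_3$. Call $i$ active if $\theta_i\ne t_v$. In that case $\theta_i-t_v\ge w/2$. By Markov's inequality, with probability at least $19/20$ there are at most $C\gamma h^{-q}$ active indices. On this event, for small $c_2$, $\tau_0=t_v$ and $\pi_0\ge1-C\gamma\ge\kappa$.

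If $0<g(x)\le t$, then $0<B_i(x)\le2t/w$ for some active $i$. The set $\{0<B_i\le a\}$ has volume at most $Ch^q\min(1,a^{1/\beta})\le Ch^qa^\alpha$, because $\alpha\beta\le1$. On the same event, therefore,
\[
P\{0<g(X)\le t\}\le C\gamma(2t/w)^\alpha\le At^\alpha\quad(t>0)
\]
for small $c_2$. So the model belongs to $\mathcal P_{\alpha,\beta}$.

\emph{Distance between the laws of the data.} Condition on the covariates. The vector of mean responses is sufficient and has law $N(\mathbf B\theta,m^{-1}\sigma^2I_n)$, where $\mathbf B$ has entries $B_i(X_l)$, with rows indexed by $l$. By Chernoff's inequality, with probability tending to one all column sums of $\mathbf B$ are at most $C_3nh^q$. The rows sum to one, so on this event Jensen's inequality gives $|\mathbf Bz|^2\le C_3nh^q|z|^2$ for every vector $z$.

Put $s^2=\sigma^2/(C_3mnh^q)$. Then $\Sigma=m^{-1}\sigma^2I_n-s^2\mathbf B\mathbf B^{\mathsf T}$ is nonnegative definite. The mean responses can thus be generated from $\theta+sZ$, with $Z$ a standard normal vector, by applying $\mathbf B$ and adding independent $N(0,\Sigma)$ noise. This operation cannot increase total variation distance.

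Since $nh^{2\beta+q}=k$, the condition $s^2\ge e^2b^2/k$ holds for small $c_3$. By Lemma \ref{lem:prior}, the $\chi^2$ divergence between the two laws of $\theta+sZ$ is at most
\[
\exp(Ch^{-q}\gamma^2e^{-k})-1\le\exp\{C/(nh^q)\}-1\to0 .
\]
So the total variation distance between the laws of the data tends to zero. As $t_1-t_0=\gamma w\asymp\delta_n^{1+\alpha}$, the testing argument gives the bound for $\tau_0$.

\emph{The size of the region.} Under prior $v$, the volume of $\{\mu=t_v\}$ has mean $\int p_v^{N(x)}dx$. Since $p_1=(1+\gamma)p_0$ and $1\le N(x)\le C$, the two means differ by at least $c\gamma$. Changing one $\theta_i$ changes the volume by at most $Ch^q$. By the Efron--Stein inequality, its variance is at most $Ch^q$. If $2\alpha\beta<q$, this is $o(\gamma^2)$. Chebyshev's inequality and the testing argument give the lower bound $\gamma\asymp\delta_n^\alpha$ for $\pi_0$.
\end{proof}

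\begin{proof}[Proof of Proposition \ref{prop1}]
Here $\tau_0=0$. Put $\zeta(z)=\{\Phi(z)-1/2\}^2$ and $T_i=m^{1/2}\bar Y_{i\cdot}/\sigma$. Then $\tilde t=m^{1/2}\tilde\tau/\sigma$ minimizes $n^{-1}\sum_i\zeta(T_i-t)$. Let $Z$ be standard normal with density $\phi$, and put
\[
\lambda(u)=E\zeta'(Z+u)=\int_0^\infty\zeta'(z)\{\phi(z-u)-\phi(z+u)\}\,dz .
\]
The function $\lambda$ is odd, is positive for $u>0$ and has Gaussian tails. Also $\lambda'(0)=E\{Z\zeta'(Z)\}>0$.

Since $\zeta$ has bounded variation, the Dvoretzky--Kiefer--Wolfowitz inequality shows that the criterion differs from its mean by $O_p(n^{-1/2})$, uniformly in $t$. The law of $\mu(X)$ has no atom other than zero, and $\zeta(\pm\infty)=1/4$. So the mean converges uniformly in $t$ to $d^0E\zeta(Z-t)+(1-d^0)/4$. This limit is strictly increasing in $|t|$, whence $\tilde t=o_p(1)$.

As $\zeta'''$ is bounded, the first-order condition gives
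\[
n^{-1}\sum_i\zeta'(T_i)=\tilde t\,\Bigl\{n^{-1}\sum_i\zeta''(T_i)+O(|\tilde t|)\Bigr\}
=\tilde t\,\{d^0\lambda'(0)+o_p(1)\}.
\]
The left side has variance $O(1/n)$ and mean
\[
\int_0^{1-d^0}\lambda(m^{1/2}x^p/\sigma)\,dx
=\{1+o(1)\}(\sigma m^{-1/2})^{1/p}\int_0^\infty\lambda(x^p)\,dx .
\]
The result follows with $B=\sigma^{1+1/p}\int_0^\infty\lambda(x^p)\,dx/\{d^0\lambda'(0)\}$.
\end{proof}

\begin{thebibliography}{}

\bibitem[Cai \& Jin(2010)]{CJ10}
{\sc Cai, T. T. and Jin, J.} (2010). Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. \emph{Ann. Statist.}, \textbf{38}, 100--145.

\bibitem[Cai \& Low(2011)]{CL11}
{\sc Cai, T. T. and Low, M. G.} (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.}, \textbf{39}, 1012--1041.

\bibitem[Carpentier et~al.(2021)]{CDRV21}
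{\sc Carpentier, A., Delattre, S., Roquain, E. and Verzelen, N.} (2021). Estimating minimum effect with outlier selection. \emph{Ann. Statist.}, \textbf{49}, 272--294.

\bibitem[Han et~al.(2020)]{HJM20}
{\sc Han, Y., Jiao, J. and Mukherjee, R.} (2020). On estimation of $L_r$-norms in Gaussian white noise models. \emph{Probab. Theory Related Fields}, \textbf{177}, 1243--1294.

\bibitem[Hoeffding(1948)]{H48}
{\sc Hoeffding, W.} (1948). A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.}, \textbf{19}, 293--325.

\bibitem[Kotekal \& Gao(2024)]{KG24}
{\sc Kotekal, S. and Gao, C.} (2024). Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350.

\bibitem[Lepski et~al.(1999)]{LNS99}
{\sc Lepski, O., Nemirovski, A. and Spokoiny, V.} (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields}, \textbf{113}, 221--253.

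\bibitem[Mallik et~al.(2013a)]{MBS13}
{\sc Mallik, A., Banerjee, M. and Sen, B.} (2013a). Asymptotics for $p$-value based threshold estimation in regression settings. \emph{Electron. J. Statist.}, \textbf{7}, 2477--2515.

\bibitem[Mallik et~al.(2013b)]{MBW13}
{\sc Mallik, A., Banerjee, M. and Woodroofe, M.} (2013b). Baseline zone estimation in two dimensions. arXiv:1312.6414.

\bibitem[Mallik et~al.(2011)]{MSBM11}
{\sc Mallik, A., Sen, B., Banerjee, M. and Michailidis, G.} (2011). Threshold estimation based on a $p$-value framework in dose-response and regression settings. \emph{Biometrika}, \textbf{98}, 887--900. Numbering as in arXiv:1106.1916.

\bibitem[Mammen \& Tsybakov(1999)]{MT99}
{\sc Mammen, E. and Tsybakov, A. B.} (1999). Smooth discrimination analysis. \emph{Ann. Statist.}, \textbf{27}, 1808--1829.

\bibitem[Stone(1982)]{S82}
{\sc Stone, C. J.} (1982). Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.}, \textbf{10}, 1040--1053.

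\bibitem[Tian et~al.(2017)]{TKV17}
{\sc Tian, K., Kong, W. and Valiant, G.} (2017). Learning populations of parameters. \emph{Advances in Neural Information Processing Systems}, \textbf{30}.

\bibitem[Vinayak et~al.(2019)]{VKVK19}
{\sc Vinayak, R. K., Kong, W., Valiant, G. and Kakade, S.} (2019). Maximum likelihood estimation for learning populations of parameters. \emph{Proceedings of the 36th International Conference on Machine Learning}.

\bibitem[Wu \& Yang(2019)]{WY19}
{\sc Wu, Y. and Yang, P.} (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. \emph{Ann. Statist.}, \textbf{47}, 857--883.

\end{thebibliography}
\end{document}
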